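# Curvature and Topology of Random Deep ReLU Networks: A Threshold at Input Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected topological complexity of the decision boundary of a wide ReLU network at Gaussian initialization. Let $d$ be the input dimension, $L$ the number of hidden layers and $n$ their width. For large $n$, each Betti number $\beta_0,\dots,\beta_{d-1}$ has expectation of order $L^{d/2-1}n^{(d-3)/2}$ if $d\ge4$, and of order $\sqrt L\log n$ if $d=3$. The upper and lower bounds match up to constants independent of width and depth. If $d\le2$, the expectations stay bounded as the width grows. We also show that the expected total curvature of the last hidden representation, and the expected number of local minima of the output, have order $(nL)^{d/2}$. The proofs measure how the affine slopes of nearby linear regions differ, and track the topology that these differences create at each scale.

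## 1. Introduction

The Betti numbers of a decision region count its components and holes, and are a standard measure of the complexity of a classifier (Bianchini & Scarselli, 2014). For ReLU networks their largest possible values grow exponentially with depth (Ergen & Grillo, 2024). Random networks are often much simpler than extremal ones. This is known for the number of linear regions (Hanin & Rolnick, 2019) and for length distortion (Hanin et al., 2022).

The corresponding problem for topology has remained open: *how large are the Betti numbers of a random ReLU network?* Masden (2022) computed them for sampled networks with low-dimensional inputs. She reported no increase with width alone, but an increase when width is combined with depth. The only average-case control we know of comes from counting linear regions, whose expected number is $O(n^d)$ at fixed depth. To our knowledge, it was not known whether the expected Betti numbers grow with width at all, even for one hidden layer. We answer this question through three contributions.

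**[C1]** We bound the *variation of the slopes* across nearby linear regions (Section 3.2). The expected *total curvature* of the hidden representation has order $(nL)^{d/2}$ (Section 3.3).

**[C2]** We find the order in width of *every expected Betti number* of the decision region and its boundary, with a *threshold at $d=3$* (Section 4.1). The upper bound counts the topological changes that occur while the activation is smoothed (Section 4.2). The lower bound finds closed components at every scale (Section 4.3).

**[C3]** For $d\ge3$ we also obtain the sharp *dependence on depth*. Among wide networks with equally many neurons, depth multiplies the expected Betti numbers by a factor of order $\sqrt L$ (Section 4.4).

## 2. Background

**Random ReLU networks.** Inputs lie in $Q=[-1,1]^d$. With $\sigma(z)=\max(z,0)$ and $h_0(x)=x$, put
$$
z_{\ell,i}=w_{\ell,i}\cdot h_{\ell-1}+\gamma b_{\ell,i},\qquad h_{\ell,i}=\sqrt{2/n}\,\sigma(z_{\ell,i}),\qquad f=a\cdot h_L+\gamma b
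$$
for $1\le\ell\le L$ and $1\le i\le n$. All entries of $w_{\ell,i},b_{\ell,i},a,b$ are independent standard Gaussians, and $\gamma>0$ is fixed. Up to an overall scale, this is the initialization of He et al. (2015) with Gaussian biases. We call the piecewise affine map $h_L:Q\to\mathbb R^n$ the *feature manifold*.

**Betti numbers.** Homology has coefficients in an arbitrary fixed field. Write $\beta_j=\dim H_j$ and $\beta=\sum_j\beta_j$. The decision region and decision boundary are
$$
A=\{x\in Q:f(x)\le0\},\qquad Z=\{x\in Q:f(x)=0\}.
$$
Their Betti numbers vanish for $j\ge d$. Since $Q$ is contractible and $-f$ has the same law as $f$, the Mayer–Vietoris sequence gives
$$
\mathbb E\beta_j(Z)=2\,\mathbb E\beta_j(A)-\mathbf 1\{j=0\}.\tag{1}
$$

**Conventions.** Positive constants $c,C$ depend only on $d$ and $\gamma$. Constants $K,n_0,s_0,r_0$ may also depend on $L$. In moment bounds, constants may depend on the order of the moment. Values can change from line to line, and **we always assume $n\ge n_0$**. We write $X\asymp Y$ for $cY\le X\le CY$, and $\mathbb E_\ell$ for expectation given the first $\ell$ layers.

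## 3. Curvature of the Feature Manifold

### 3.1 Smoothing the Activation

Let $\varphi$ be the convolution of $\sigma$ with the probability density proportional to $(1-z^2)_+^4$. It is a $C^5$ piecewise polynomial, equals $\sigma$ outside $(-1,1)$, and satisfies $0\le\varphi'\le1$.

For $0<s\le1$, replace every activation by $s\varphi(z/s)$ and keep the weights. This defines $z_{\ell,i}(x,s)$, $h_\ell(x,s)$ and $f_s(x)$. The original network corresponds to $s=0$, and $f_s\to f$ uniformly on $Q$ as $s\to0$. Let $J_\ell$ be the Jacobian of $h_\ell$ in $x$. At $s=0$ it is defined by the chain rule with $\sigma'(z)=\mathbf 1\{z>0\}$.

Given the earlier layers, $(z_{\ell,i},\nabla z_{\ell,i})$ is a centered Gaussian vector. Denote its covariance by $\Sigma_\ell(x,s)$, and use $\Sigma_{L+1}$ for $(f_s,\nabla f_s)$. Put
$$
\Sigma_\ell^*(x)=\begin{pmatrix}|x|^2+\ell\gamma^2&x^\top\\ x&I_d\end{pmatrix},\qquad\text{so that}\quad\det\Sigma_\ell^*=\ell\gamma^2 .
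$$

**Lemma 1.** *There are events $G_0\supseteq\dots\supseteq G_L=:G$, with $G_\ell$ determined by the first $\ell$ layers, such that $\mathbb P(G^c)$ decays faster than every power of $n$. On $G_{\ell-1}$, for all $x\in Q$ and $s\in[0,1]$,*
$$
\|\Sigma_\ell-\Sigma_\ell^*\|\le K(s+n^{-1/3}),\qquad \Sigma_\ell\succeq I/K .
$$
(Proof in Appendix B.1.)

We choose $s_0\le L^{-1/2}$ small enough that
$$
\tfrac12\Sigma_\ell^*\preceq\Sigma_\ell\preceq2\Sigma_\ell^*\qquad\text{on }G_{\ell-1},\text{ for }s\le s_0.\tag{2}
$$

### 3.2 Variation of the Slopes

The slopes of nearby regions differ only through the few neurons whose states differ. Balestriero et al. (2020) used this fact to explain the small angles they measured between adjacent pieces of random generators. We need a quantitative version at all scales.

Let $\nu(x,s)$ be the number of hidden neurons with $|z_{\ell,i}(x,s)|<s$, and put
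$$
U(x,s)=|\partial_sh_L|+s\sum_{p,q}|\partial_p\partial_qh_L|,\qquad t=ns\sqrt L,\qquad \varepsilon(s)=\sqrt{\frac{1+t}{n}}.
$$

**Lemma 2.** *Fix an integer $m\ge0$, a layer $\ell\le L$ and points $x,x'\in Q$.*

*(a) $\mathbb E\|J_\ell(x,s)\|^m\le K$ for $s\in[0,1]$, and $\mathbb EU^m\le K$ for $s\in(0,1]$.*

*(b) For $0<s\le s_0$ and $0\le k\le d$,*
$$
\mathbb E\big[\mathbf 1_G\mathbf 1\{\nu\ge k\}\,U^m\big]\le C\varepsilon(s)^m\min(1,t)^k .
$$

*(c) For $0<s\le s_0$ and $|x-x'|\le2s$,*
$$
\mathbb E\|J_\ell(x',0)-J_\ell(x,0)\|^m\le C\varepsilon(s)^m .
$$
(Proof in Appendix B.2.)

Informally, about $t$ neurons change state within distance $s$. Each changes the slope by about $n^{-1/2}$, and these changes add in squares.

### 3.3 Total Curvature and Critical Points

Total absolute curvature is the average number of critical points of a random height function. This description is due to Chern & Lashof (1957) and extends to polyhedra (Banchoff, 1967; Kuiper, 1971).

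**Definition 1.** The *Morse number* of a piecewise affine function $f$ on $Q$ is
$$
M(f)=\sum_{y\in\mathbb R}\sum_j\dim H_j\big(\{f\le y+\delta\},\{f\le y-\delta\}\big),
$$
with each term evaluated for sufficiently small $\delta>0$. The *total curvature* of the feature manifold is $\tau(h_L)=\mathbb E_L M(f)$.

Only finitely many levels contribute. The terms with $j=0$ count local minima, with a flat minimum counted once. For a polygonal arc, $\tau$ equals one plus $1/\pi$ times the sum of the turning angles.

**Theorem 1.** *For every $d\ge1$,*
$$
\mathbb E\,\tau(h_L)\asymp(nL)^{d/2}.
$$
*The expected number of local minima of $f$ has the same order.* (Proof in Appendix B.6.)

The growth in depth is polynomial, unlike that found by Poole et al. (2016) for smooth networks in the chaotic regime. Di Lillo (2025) counted critical points at infinite width under a regularity condition that excludes ReLU, and gave numerical evidence of divergence for ReLU. Theorem 1 gives the rate of divergence with width in our setting.

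## 4. Topology of the Decision Boundary

### 4.1 Expected Betti Numbers

Define
$$
g_d(n)=\begin{cases}1,&d\le2,\\ \log n,&d=3,\\ n^{(d-3)/2},&d\ge4.\end{cases}
$$

**Theorem 2.** *If $d\le2$, then $\mathbb E\beta(A)$ and $\mathbb E\beta(Z)$ are bounded independently of $n$. If $d\ge3$, then for every $0\le j\le d-1$, every $L\ge1$ and all $n\ge n_0(d,\gamma,L)$,*
$$
\mathbb E\beta_j(A)\asymp\mathbb E\beta_j(Z)\asymp L^{d/2-1}g_d(n).
$$
(Proof in Appendix B.6.)

### 4.2 Counting Topological Changes

Expected Betti numbers of random hypersurfaces are usually bounded by counting critical points with the Kac–Rice formula (Gayet & Welschinger, 2016). Conditional Kac–Rice formulas have also been applied to the affine geometry of ReLU networks (Özkan & Hirsch, 2026). By Theorem 1, counting all critical points of $f$ gives $n^{d/2}$, which is too large.

We therefore follow the zero set of $f_s$ from $s=1$ down to $s=0$ and count only its singularities, as in the scale-space analysis of images (Koenderink, 1984). For a relatively open face $\Phi$ of $Q$, including the interior and the vertices, let $\nabla_\Phi$ be the gradient along $\Phi$. Put
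$$
\begin{aligned}
\mathrm{Crit}_\Phi(s)&=\#\{x\in\Phi:\nabla_\Phi f_s(x)=0\},\\
\mathrm{Sing}_\Phi&=\#\{(x,s)\in\Phi\times(0,1):f_s(x)=0,\ \nabla_\Phi f_s(x)=0\}.
\end{aligned}
$$

**Proposition 1.** *Almost surely on $G$,*
$$
M(f)\le2^d\liminf_{m\to\infty}\sum_\Phi\mathrm{Crit}_\Phi(1/m),\qquad
\beta(A)\le2^d+2^{d+1}\sum_\Phi\big(\mathrm{Crit}_\Phi(1)+\mathrm{Sing}_\Phi\big).
$$
(Proof in Appendix B.3.)

**Proposition 2.** *Let $\dim\Phi=k$. Then $\mathbb E[\mathbf 1_G\mathrm{Crit}_\Phi(1)]\le K$, and*
$$
\begin{aligned}
\mathbb E[\mathbf 1_G\mathrm{Crit}_\Phi(s)]&\le C(nL)^{k/2}\qquad\text{for }0<s\le1/(n\sqrt L),\\
\mathbb E[\mathbf 1_G\mathrm{Sing}_\Phi]&\le K+CL^{k/2-1}g_k(n).
\end{aligned}
$$
(Proof in Appendix B.4.)

### 4.3 Closed Components at Every Scale

The lower bound uses the barrier method of Nazarov & Sodin (2009), extended to higher Betti numbers by Gayet & Welschinger (2014). To obtain the dependence on depth, we assemble the barrier from neurons in all the hidden layers.

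For $0\le j\le d-1$, let $\mathbb S^j$ be the unit sphere of $\mathbb R^{j+1}\times\{0\}\subseteq\mathbb R^d$. Let $T_j=\{y:\operatorname{dist}(y,\mathbb S^j)<1/2\}$ be the tube around it.

**Proposition 3.** *There is $C_0=C_0(d,\gamma)\ge1$ with the following property. Suppose $C_0/(n\sqrt L)\le r\le r_0$ and the ball of radius $2r$ around $x$ lies in $Q$. With $\varepsilon=\varepsilon(r)$,*
$$
\mathbb P\big(f<0\text{ on }x+r\mathbb S^j,\ \ f>0\text{ on }x+r\,\partial T_j\big)\ge c\,r\varepsilon^{d+1}/\sqrt L,\tag{3}
$$
$$
\mathbb P\Big(\max_{x+r\mathbb S^j}f<\min_{x+r\,\partial T_j}f\Big)\ge c\,\varepsilon^d.\tag{4}
$$
(Proof in Appendix B.5.)

The cube contains on the order of $r^{-d}$ disjoint such balls. Scale $r$ thus contributes at least $cL^{d/2-1}\varepsilon^{3-d}$ components in expectation. The largest scales dominate this bound when $d\le2$, and the smallest dominate when $d\ge4$. When $d=3$, all scales contribute equally.

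### 4.4 Application: Width versus Depth

Let $N=nL$ be the number of hidden neurons. Theorem 1 shows that the order of the total curvature depends on $N$ alone. The topology also depends on how the neurons are arranged, since Theorem 2 can be rewritten for $d\ge3$ as
$$
\mathbb E\beta_j(Z)\asymp\sqrt L\;g_d(N).
$$

This has two consequences. First, the insensitivity to width observed by Masden (2022) persists at large width exactly when $d\le2$. For $d\ge3$, even one hidden layer has unbounded expected topology. Second, the exponential advantage of depth for specially chosen weights becomes a factor $\sqrt L$ for wide random networks.

These results concern expectations, with the width large in terms of the depth. We do not treat depth proportional to width, and for $d\le2$ we do not determine the dependence on depth.

---

# Supplementary Material

## A. Standard Tools

**Gaussian estimates.** Let $(z,\xi,\eta)$ be centered and jointly Gaussian, with $z,\eta$ scalar and $\|z\|_2>0$. Here $\|\cdot\|_2$ is the $L^2$ norm. Then
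$$
\mathbb E[|\xi|^m\mathbf 1\{|z|\le s\}]\le\frac{Cs\|\xi\|_2^m}{\|z\|_2},\qquad
\mathbb E[|\xi|^m\mathbf 1\{|z|\le|\eta|\}]\le\frac{C\|\eta\|_2\|\xi\|_2^m}{\|z\|_2}.\tag{5}
$$
Indeed, if $p_z$ is the density of $z$, regression on $z$ gives $p_z(\zeta)\,\mathbb E[|\xi|^m\mid z=\zeta]\le C\|\xi\|_2^m/\|z\|_2$ for all $\zeta$. By Cauchy–Schwarz, the same holds with an extra factor $\eta^2$ inside the expectation and $\|\eta\|_2^2$ on the right. Now integrate in $\zeta$, using $\mathbf 1\{|\zeta|\le|\eta|\}\le\min(1,\eta^2/\zeta^2)$.

For scalar $\xi$, symmetry under a global sign change gives
$$
\mathbb E[\mathbf 1\{z>0\}\xi\eta]=\tfrac12\mathbb E[\xi\eta].\tag{6}
$$

**Kac–Rice formula** (Azaïs & Wschebor, 2009, Theorem 6.2). Let $Y$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$. Suppose each $Y(u)$ has a density $p_u$ and that almost surely no zero is degenerate. The expected number of zeros is
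$$
\int\mathbb E\big[|\det DY(u)|\ \big|\ Y(u)=0\big]\,p_u(0)\,du .
$$

**Symmetric sets.** Let $\mu$ be standard Gaussian measure and $E$ a symmetric convex set. For every symmetric slab $E'$, $\mu(E\cap E')\ge\mu(E)\mu(E')$ (Khatri, 1967; Šidák, 1967). Also, for every vector $v$,
$$
\mu(E+v)=e^{-|v|^2/2}\int_E\cosh(v\cdot u)\,d\mu(u)\ge e^{-|v|^2/2}\mu(E).\tag{7}
$$

**Sobolev inequality.** Let $B\subset\mathbb R^d$ be the closed ball of radius 2 around the origin. The embedding $W^{1,2d}(B)\subset C(B)$ is compact. Hence, for each $\delta>0$ and all Lipschitz $u$,
$$
\sup_B|u|\le\delta\|\nabla u\|_{L^{2d}(B)}+C_\delta\|u\|_{L^1(B)}.\tag{8}
$$

## B. Proofs

### B.1 Proof of Lemma 1

*A small family of subspaces.* Record which polynomial piece of its activation each neuron uses. For a fixed record of the first $\ell$ layers, $h_\ell$ is given by a polynomial in $(x,s,1/s)$ of degree at most $K$. Its derivatives of order at most two are those of this polynomial, because the pieces of $\varphi$ match to that order.

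The record of the next layer is determined by the signs of the $2n$ polynomials $z_{\ell+1,i}\pm s$. With bounded degree and a bounded number of variables, these have at most $n^K$ sign patterns (Pollack & Roy, 1993). By induction, at most $n^K$ records occur. The same holds at $s=0$, with affine functions.

For each record of the first $\ell-1$ layers, take the span of the coefficient vectors of $h_{\ell-1}$. Let $\mathcal V_{\ell-1}$ consist of all sums of two such spans. It has at most $n^K$ members, each of dimension at most $K$. For any two points $(x,s)$ and $(x',s')$, one member contains $h_{\ell-1}$ and the derivatives above at both points.

*Uniform averages.* Condition on the first $\ell-1$ layers and fix $V\in\mathcal V_{\ell-1}$, with orthogonal projection $P_V$. The vectors $(P_Vw_{\ell,i},b_{\ell,i})$ are independent standard Gaussians in bounded dimension. For linear forms $\zeta,\xi$ on this space and intervals $I$, the sets $\{\zeta\in I,\ |\xi|>u\}$ form a class of VC dimension at most $K$.

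By Vapnik & Chervonenkis (1971), all their empirical frequencies are within $n^{-2/5}$ of their probabilities, except with probability $n^Ke^{-cn^{1/5}}$. All $n$ vectors have norm at most $\log n$, except with probability $Kne^{-c\log^2n}$. Normalize $\xi$ to unit variance and integrate against $2u\,du$. The error is at most $n^{-2/5}\log^2n$ plus a negligible Gaussian tail, so
$$
\Big|\frac1n\sum_i\mathbf 1\{\zeta_i\in I\}\xi_i^2-\mathbb E_{\ell-1}[\mathbf 1\{\zeta\in I\}\xi^2]\Big|\le n^{-1/3}\,\mathbb E_{\ell-1}\xi^2.\tag{9}
$$
Let $G_\ell$ be the event that (9) holds in layers $1,\dots,\ell$ for all $V,\zeta,\xi,I$. A union bound gives the claim on $\mathbb P(G^c)$.

*Covariances.* We have $\Sigma_1=\Sigma_1^*$. The matrix $\Sigma_{\ell+1}$ is the Gram matrix of $(h_\ell,\partial_1h_\ell,\dots,\partial_dh_\ell)$ with $\gamma^2$ added to its first diagonal entry.

A neuron contributes the row $\sqrt{2/n}\,\mathbf 1\{z>0\}(z,\nabla z)$ to these vectors unless $|z|<s$. In that case, both this row and the true row have squared norm at most $C(s^2+|\nabla z|^2)/n$. By (5), (6) and (9), on $G_\ell$ the Gram matrix is within $C(s+n^{-1/3})(1+\|\Sigma_\ell\|)$ of $\Sigma_\ell$. Induction gives the first estimate.

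For any fixed $v$, symmetry of $w$ gives $\mathbb E_{\ell-1}[\mathbf 1\{z>1\}(w\cdot v)^2]\ge\frac12\mathbb P(\gamma b>1)|v|^2$. Keeping only neurons with $z>1$ and applying (9), we get $|J_\ell e|\ge c|J_{\ell-1}e|$ for every $e\in\mathbb R^d$. Hence
$$
\det\Sigma_{\ell+1}\ge\gamma^2\det(J_\ell^\top J_\ell)\ge1/K.
$$
Together with $\|\Sigma_{\ell+1}\|\le K$, this gives the second estimate. ∎

### B.2 Proof of Lemma 2

Let $u_\ell$ be either $s\,\partial_p\partial_qh_\ell$ or $\partial_sh_\ell$. Then $u_0=0$. Omitting the indices on $w$ and $z$, the chain rule gives
$$
u_{\ell,i}=\sqrt{2/n}\,\big(\varphi'(z/s)\,w\cdot u_{\ell-1}+e\big),
$$
where $e=\varphi''(z/s)\,\partial_pz\,\partial_qz$ or $e=\varphi(z/s)-(z/s)\varphi'(z/s)$, respectively. In both cases $e=0$ for $|z|\ge s$. Therefore
$$
u_{\ell,i}^2\le\frac2n\Big[\big(\mathbf 1\{z>0\}+2\cdot\mathbf 1\{|z|<s\}\big)(w\cdot u_{\ell-1})^2+Y_{\ell,i}\Big],\tag{10}
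$$
with $Y_{\ell,i}=C(1+|\nabla z|^4)\mathbf 1\{|z|<s\}$ and $C\ge1$.

For (c), take $u_\ell=\partial_ph_\ell(x',0)-\partial_ph_\ell(x,0)$. Let $z,z'$ be the preactivations of the original network at $x,x'$. The states at the two points can differ only if $|z|\le|z'-z|$. Thus (10) holds with
$$
Y_{\ell,i}=(|\nabla z|^2+|\nabla z'|^2)\,\mathbf 1\{|z|\le|z'-z|\}.
$$

Part (a) follows by induction on $\ell$, for all moments at once. Apply Minkowski's inequality first to $|\partial_ph_\ell|^2\le\frac2n\sum_i(w_{\ell,i}\cdot\partial_ph_{\ell-1})^2$ and then to the sum of (10) over $i$.

For (b) and (c), sum (10) and use (5), (6) and (9). On $G$,
$$
|u_\ell|^2\le(1+Cs+6n^{-1/3})|u_{\ell-1}|^2+\frac2n\sum_iY_{\ell,i}.
$$
Decrease $s_0$ and increase $n_0$ so that the first factor is at most $1+1/L$. Then on $G$, for every $\ell$,
$$
|u_\ell|^2\le\frac{6S}{n},\qquad S=\sum_{\ell',i}\widetilde Y_{\ell',i},\qquad \widetilde Y_{\ell,i}=\mathbf 1_{G_{\ell-1}}Y_{\ell,i}.\tag{11}
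$$

On $G_{\ell-1}$, (2) shows that $z$ has conditional variance at least $c\ell$ and that $\|J_{\ell-1}\|\le2$ throughout $Q$. In case (c) this also gives $\mathbb E_{\ell-1}(z'-z)^2\le16s^2$. So in all cases (5) yields
$$
\mathbb E_{\ell-1}\widetilde Y_{\ell,i}^{\,q}\le C_q\,s/\sqrt\ell\qquad(q\ge1).
$$
Neurons in one layer are conditionally independent. Conditioning from the last layer backwards, the expectation of a monomial in the $\widetilde Y_{\ell,i}$ is at most the product of these bounds over its distinct neurons. Moreover, $\sum_{\ell,i}s/\sqrt\ell\le2t$.

Expanding $S^m$ now gives $\mathbb ES^m\le C(1+t)^m$. With (11), this proves (c) on $G$. By (a) and Cauchy–Schwarz, $G^c$ contributes at most $K\,\mathbb P(G^c)^{1/2}\le n^{-m/2}$.

In case (b), on $G$ we have $\mathbf 1\{\nu\ge k\}\le\sum_{|I|=k}\prod_{(\ell,i)\in I}\widetilde Y_{\ell,i}$. Multiply by $S^m$ and expand. Each monomial involves between $k$ and $k+m$ distinct neurons, and each set of neurons arises at most $C$ times. The expectation is thus at most $C\sum_{q=k}^{k+m}t^q$. Use this bound for $t\le1$ and the bound on $\mathbb ES^m$ for $t>1$:
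$$
\mathbb E[\mathbf 1_G\mathbf 1\{\nu\ge k\}S^m]\le C(1+t)^m\min(1,t)^k .
$$
Cauchy–Schwarz between the exponents $0$ and $m$ gives the same inequality with exponent $m/2$. Now apply (11). ∎

### B.3 Proof of Proposition 1

*Removing the corners.* Fix hidden layers in $G$. On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, define
$$
F_s(\theta)=f_s(\cos\theta_1,\dots,\cos\theta_d).
$$
The cosine map has a continuous section. Hence the homology of a sublevel set of $f_s$, or of a pair of them, is a direct summand of the corresponding homology for $F_s$.

Let $x=\cos\theta$ lie in the face $\Phi$. There are at most $2^d$ points $\theta$ over $x$, and they are critical exactly when $\nabla_\Phi f_s(x)=0$. At a critical point the Hessian of $F_s$ has two blocks. One is congruent to $\nabla_\Phi^2f_s$. The other is diagonal, with entries $\pm\partial_pf_s$ for the directions normal to $\Phi$.

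*Genericity.* By Lemma 1, the linear map $(a,b)\mapsto(f_s(x),\nabla f_s(x))$ is onto at every $(x,s)$. Apply parametric transversality to subfamilies of its coordinates, on $\Phi\times(0,1)$ and on each $\Phi\times\{1/m\}$. Almost surely, the square systems have only nondegenerate zeros and the overdetermined systems have none. Consequently:

- each $F_{1/m}$ is a Morse function with regular value $0$;
- wherever $F_s=0$ and $\nabla_\theta F_s=0$, the Hessian in $\theta$ is invertible and $\partial_sF_s\ne0$.

The second statement uses the fact that the Jacobian determinant of $(f_s,\nabla_\Phi f_s)$ at a zero equals
$$
\pm\,\partial_sf_s\,\det\nabla_\Phi^2f_s.\tag{12}
$$

*The Morse number.* Triangulate $Q$ so that $h_L$ is affine on each simplex. The sublevel sets of $f$ change homotopy type only at vertex values. Choose $\delta$ so that distinct vertex values differ by more than $4\delta$, and take $s=1/m$ with $\sup|f_s-f|<\delta$. For a vertex value $y$, the composite inclusion
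$$
(\{f\le y+\delta\},\{f\le y-3\delta\})\subseteq(\{f_s\le y+2\delta\},\{f_s\le y-2\delta\})\subseteq(\{f\le y+3\delta\},\{f\le y-\delta\})
$$
is an isomorphism in homology. By the Morse inequalities (Milnor, 1963), the contribution of $y$ to $M(f)$ is at most the number of critical points of $F_s$ with value in $[y-2\delta,y+2\delta]$. These intervals are disjoint, which proves the first claim.

*The Betti numbers.* Almost surely $0$ is not a vertex value, because $b$ has a density. Take $\delta$ small and $s=1/m$ with $\sup|f_s-f|<\delta$. The inclusions $\{f\le-\delta\}\subseteq\{f_s\le0\}\subseteq\{f\le\delta\}$, followed by Mayer–Vietoris on the torus, give
$$
\beta(A)\le\beta(\{f_s\le0\})\le\beta(\{F_s\le0\})\le2^d+\beta(\{F_s=0\}).
$$

The set $\{(\theta,s')\in\mathbb T^d\times[s,1]:F_{s'}(\theta)=0\}$ is a compact manifold with boundary. By genericity, $s'$ is a Morse function on it, with at most $2^d\sum_\Phi\mathrm{Sing}_\Phi$ critical points.

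The total Betti numbers of two regular levels of a Morse function differ by at most twice the number of critical points between them. Indeed, up to homotopy, the region between the levels is obtained from either one by attaching one cell per critical point. Applying this to $s'$ and then to $F_1$ gives
$$
\beta(\{F_s=0\})\le\beta(\{F_1=0\})+2^{d+1}\sum_\Phi\mathrm{Sing}_\Phi,\qquad
\beta(\{F_1=0\})\le2^{d+1}\sum_\Phi\mathrm{Crit}_\Phi(1).
$$
The second claim follows. ∎

### B.4 Proof of Proposition 2

Condition on hidden layers in $G$. The fields $\nabla_\Phi f_s$ and $(f_s,\nabla_\Phi f_s)$ are Gaussian, and the transversality argument of B.3 allows us to apply Kac–Rice. By Lemma 1, their densities at zero are at most $K$. For $s\le s_0$, (2) improves these bounds to $C$ and $C/\sqrt L$, respectively.

By the chain rule, $\nabla^2f_s$ is a linear combination of the matrices $\varphi''(z_{\ell,i}/s)\nabla z_{\ell,i}\nabla z_{\ell,i}^\top$. It therefore has rank at most $\nu$ for every $(a,b)$. In particular, $\det\nabla_\Phi^2f_s=0$ unless $\nu\ge k$.

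Conditioning either field to vanish at a point leaves all derivatives centered Gaussian and does not increase their variances. By Hölder's inequality and (12), the conditional expectations in the two Kac–Rice formulas are at most
$$
Cs^{-k}U^k\mathbf 1\{\nu\ge k\}\qquad\text{and}\qquad Cs^{-k}U^{k+1}\mathbf 1\{\nu\ge k\}.
$$

Now average over the hidden layers. Lemma 2(a) gives $\mathbb E[\mathbf 1_G\mathrm{Crit}_\Phi(1)]\le K$. For $t\le1$, Lemma 2(b) gives
$$
\mathbb E[\mathbf 1_G\mathrm{Crit}_\Phi(s)]\le Cs^{-k}n^{-k/2}t^k=C(nL)^{k/2}.
$$

For $\mathrm{Sing}_\Phi$, the range $s\in[s_0,1]$ contributes at most $K$ by Lemma 2(a). The remaining range contributes at most
$$
\frac C{\sqrt L}\int_0^{s_0}s^{-k}\varepsilon(s)^{k+1}\min(1,t)^k\,ds
\le CL^{k/2-1}n^{(k-3)/2}\int_0^n(1+t)^{(1-k)/2}\,dt .
$$
The last integral is $O(n^{(3-k)/2})$ for $k\le2$, $O(\log n)$ for $k=3$, and $O(1)$ for $k\ge4$. ∎

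### B.5 Proof of Proposition 3

We work with the original ReLU network. Take $r_0\le s_0$ and write $t=nr\sqrt L\ge1$, so that $\varepsilon^2\asymp r\sqrt L\le1$. Below, $z$ and $\nabla z$ are evaluated at $x$.

**Step 1: the nonaffine remainder.** For $y\in B$, put
$$
R_\ell(y)=h_\ell(x+ry)-h_\ell(x)-rJ_\ell(x)y .
$$
By Lemma 2(c), $\nabla R_\ell(y)$ has $L^m$ norm at most $Cr\varepsilon$. Integration along a segment gives the same bound for $R_\ell(y)$. Applying (8) to $|R_L|$ and to $a\cdot R_L$, we obtain
$$
\mathbb E\sup_B|R_L|+\mathbb E\sup_B|a\cdot R_L|\le Cr\varepsilon.\tag{13}
$$

**Step 2: the target shape.** Let $\psi_0(y)=\operatorname{dist}(y,\mathbb S^j)-1$, so $\psi_0(0)=0$. There is a bounded function $\chi$, compactly supported in $(-\infty,0)\times\mathbb R^d$, such that
$$
\psi(y)=\int\chi(\zeta,u)\,\sigma(\zeta+u\cdot y)\,d\zeta\,du\qquad\text{satisfies}\qquad\sup_B|\psi-\psi_0|\le\tfrac1{16}.
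$$
To see this, note that the uniform closure of such integrals is a linear space containing $\sigma(\zeta+u\cdot y)$ for $\zeta\le0$. Since $\sigma(z)-\sigma(-z)=z$, it contains the linear functions, and then $\sigma(\zeta+u\cdot y)-\sigma(\zeta)$ for every $\zeta$. Linear combinations of ReLU ridge functions are dense in $C(B)$ (Leshno et al., 1993). The closure therefore contains every continuous function vanishing at $0$.

**Step 3: a vector that selects this shape.** Let $p_\ell^*$ be the density of $N(0,\Sigma_\ell^*(x))$. Then
$$
\sqrt\ell\,p_\ell^*(0,u)=(2\pi)^{-(d+1)/2}\gamma^{-1}\exp\Big(-\frac{|u|^2}2-\frac{(x\cdot u)^2}{2\ell\gamma^2}\Big)\asymp1
$$
on the support of $\chi$. Define $v_0=0$ and
$$
\alpha_{\ell,i}=\frac{\chi(z/r,\nabla z)}{\sqrt\ell\,p_\ell^*(0,\nabla z)},\qquad
v_{\ell,i}=\sqrt{2/n}\,\big(\mathbf 1\{z>0\}\,w\cdot v_{\ell-1}+\alpha_{\ell,i}\big).
$$
We have $|\alpha_{\ell,i}|\le C\mathbf 1\{-Cr\le z<0\}$. The conditional variance of $z$ is always at least $\gamma^2$, and is at least $c\ell$ on $G_{\ell-1}$. Thus $\mathbb E\alpha_{\ell,i}^2\le Cr/\sqrt\ell$.

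The two terms in $v_{\ell,i}$ are never both nonzero. Hence (6) gives $\mathbb E|v_\ell|^2=\mathbb E|v_{\ell-1}|^2+2\,\mathbb E\alpha_{\ell,1}^2$, and
$$
\mathbb E|v_\ell|^2\le C\varepsilon^2.\tag{14}
$$

Put $\lambda=2r^2\sum_{\ell\le L}\ell^{-1/2}\asymp r\varepsilon^2$. We claim that for every $y\in B$,
$$
\mathbb E\big|\lambda^{-1}v_L\cdot R_L(y)-\psi(y)\big|\le Ct^{-1/2}+K(\sqrt r+n^{-1/3}).\tag{15}
$$

The preactivation at $x+ry$ is $z'=z+r\nabla z\cdot y+w\cdot R_{\ell-1}$. Set $\kappa=\sigma(z')-\mathbf 1\{z>0\}z'$. Then
$$
R_{\ell,i}=\sqrt{2/n}\,\big(\mathbf 1\{z>0\}\,w\cdot R_{\ell-1}+\kappa\big),\qquad|\kappa|\le|z'-z|\,\mathbf 1\{|z|\le|z'-z|\},
$$
and so
$$
v_\ell\cdot R_\ell=\frac2n\sum_i\Big[\mathbf 1\{z>0\}(w\cdot v_{\ell-1})(w\cdot R_{\ell-1})+\mathbf 1\{z>0\}(w\cdot v_{\ell-1})\kappa+\alpha_{\ell,i}\kappa\Big].
$$
We treat the three sums in turn.

By (6), the first has conditional mean $v_{\ell-1}\cdot R_{\ell-1}$. Its conditional standard deviation is at most $C|v_{\ell-1}||R_{\ell-1}|/\sqrt n$. Replacing it by its conditional mean costs at most $C\lambda/\sqrt n$ in $L^1$.

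By (5) and Cauchy–Schwarz, the second has $L^1$ norm at most
$$
C\,\mathbb E\big[|v_{\ell-1}|\,|h_{\ell-1}(x+ry)-h_{\ell-1}(x)|^2\big]\le K\varepsilon r^2\le K\lambda\sqrt r,
$$
where we used (14) and Lemma 2(a).

In the third, $\kappa=\sigma(z')$ whenever $\alpha_{\ell,i}\neq0$. Replace $\alpha_{\ell,i}\kappa$ by
$$
X_{\ell,i}=\alpha_{\ell,i}\,\sigma(z+r\nabla z\cdot y).
$$
By (5), this costs at most $Cr\,\mathbb E|R_{\ell-1}|\le K\lambda\sqrt r$ in $L^1$.

Summing over the layers, $v_L\cdot R_L$ differs from $\frac2n\sum_{\ell,i}X_{\ell,i}$ by at most $K\lambda(\sqrt r+n^{-1/2})$ in $L^1$. Let $p_\ell$ be the density of $N(0,\Sigma_\ell)$ on $G_{\ell-1}$. On that event, substituting $z=r\zeta$ gives
$$
\mathbb E_{\ell-1}X_{\ell,i}=\frac{r^2}{\sqrt\ell}\int\chi(\zeta,u)\,\sigma(\zeta+u\cdot y)\,\frac{p_\ell(r\zeta,u)}{p_\ell^*(0,u)}\,d\zeta\,du .
$$
By Lemma 1, the density ratio is within $K(r+n^{-1/3})$ of $1$ on the support of $\chi$. The complement of $G_{\ell-1}$ is negligible, since $|X_{\ell,i}|\le Cr$ and $r\ge1/(n\sqrt L)$. The normalized sum of conditional means is therefore $\lambda\psi(y)$, up to an error allowed in (15).

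The centered variables $X_{\ell,i}-\mathbb E_{\ell-1}X_{\ell,i}$ are orthogonal, and $\mathbb EX_{\ell,i}^2\le Cr^3/\sqrt\ell$. Their sum times $2/n$ has variance at most $Cr^3\sqrt L/n\le C\lambda^2/t$. This proves (15).

Now let $\Delta=\lambda^{-1}v_L\cdot R_L-\psi$. Step 1 and (14) give $\mathbb E\|\nabla\Delta\|_{L^{2d}(B)}\le C$. Apply (8), choosing first $\delta$ small and then $C_0$ large, both in terms of $d,\gamma$ only. Then choose $r_0$ small and $n_0$ large. By (15),
$$
\mathbb E\sup_B|\Delta|\le10^{-3}.\tag{16}
$$

**Step 4: removing the affine part.** Let $\Pi$ be the orthogonal projection onto the span of $h_L(x),\partial_1h_L(x),\dots,\partial_dh_L(x)$. Let $e_\ell$ denote either $h_\ell(x)$ or $\partial_ph_\ell(x)$, so $\mathbb E|e_\ell|^2\le K$.

Since $\alpha_{\ell,i}$ vanishes on active neurons, (6) shows that $v_\ell\cdot e_\ell$ has conditional mean $v_{\ell-1}\cdot e_{\ell-1}$. Its conditional standard deviation is at most $C|v_{\ell-1}|(1+|e_{\ell-1}|)/\sqrt n$. Hence $\mathbb E|v_L\cdot e_L|\le K\varepsilon/\sqrt n$. On $G$, the Gram matrix of the spanning vectors is within $Kn^{-1/3}$ of the invertible matrix $\Sigma_L^*$. It follows that
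$$
\mathbb E[\mathbf 1_G|\Pi v_L|]\le K\varepsilon/\sqrt n.\tag{17}
$$

Put $v=v_L-\Pi v_L$. By Markov's inequality applied to (13), (14), (16) and (17), there is $C_1=C_1(d,\gamma)$ such that, with probability at least $1/2$, the hidden layers lie in $G$ and satisfy
$$
|v|\le C_1\varepsilon,\qquad\sup_B|\lambda^{-1}v\cdot R_L-\psi_0|\le\tfrac18,\qquad\mathbb P_a\Big(\sup_B|a\cdot R_L|\le C_1r\varepsilon\Big)\ge\tfrac12 .
$$

**Step 5: shifting the output weights.** Fix such hidden layers. In the space of $(a,b)$, define the symmetric convex sets
$$
E'=\Big\{\sup_B|a\cdot R_L|\le C_1r\varepsilon,\ \max_p|\partial_pf(x)|\le\varepsilon\Big\},\qquad E=E'\cap\{|f(x)|\le r\varepsilon\}.
$$
By (2), $f(x)$ has variance at most $CL$ and each $\partial_pf(x)$ has variance at most 2. The Khatri–Šidák inequality gives
$$
\mu(E')\ge c\varepsilon^d,\qquad\mu(E)\ge c\,r\varepsilon^{d+1}/\sqrt L.
$$
There is $C_2=C_2(d,\gamma)$ such that, for all $y\in B$, we have $|f(x+ry)|\le C_2r\varepsilon$ on $E$ and $|f(x+ry)-f(x)|\le C_2r\varepsilon$ on $E'$.

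Translate $(a,b)$ by
$$
9C_2r\varepsilon\,\Big(\frac v\lambda,\ \frac3{4\gamma}\Big).
$$
This vector has norm at most $C$. Since $\Pi v=0$, the translation adds to $f(x+ry)$ the function
$$
9C_2r\varepsilon\Big(\lambda^{-1}v\cdot R_L(y)+\tfrac34\Big).
$$
This function is at most $-\frac98C_2r\varepsilon$ on $\mathbb S^j$ and at least $\frac98C_2r\varepsilon$ on $\partial T_j$. The translate of $E$ therefore lies in the event in (3), and the translate of $E'$ lies in the event in (4). Apply (7) and average over the hidden layers. ∎

### B.6 Proof of Theorems 1 and 2

*Upper bounds.* Each layer cuts each existing cell by at most $n$ hyperplanes in dimension at most $d$. After barycentric subdivision, $Q$ thus has a triangulation with at most $n^K$ simplices on each of which $f$ is affine. Both $M(f)$ and $\beta(A)$ are at most the number of simplices, so $G^c$ contributes $o(1)$ to their expectations.

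Propositions 1 and 2, with Fatou's lemma, now give
$$
\mathbb EM(f)\le C(nL)^{d/2},\qquad\mathbb E\beta(A)\le K+C\sum_{k=0}^dL^{k/2-1}g_k(n).
$$
For $d\le2$, the second bound is independent of $n$. For $d\ge3$ we have $g_d(n)\to\infty$, so it is at most $CL^{d/2-1}g_d(n)$ once $n\ge n_0$.

*Lower bound for the curvature.* Take $r=C_0/(n\sqrt L)$, so that $\varepsilon\asymp n^{-1/2}$. Place at least $cr^{-d}$ disjoint balls of radius $2r$ in $Q$.

Suppose the event in (4) holds in one ball, and let $y$ be the minimum of $f$ on its tube. For small $\delta$, some component of $\{f\le y+\delta\}$ lies inside the tube and misses $\{f\le y-\delta\}$. It contributes one to the $H_0$ terms of $M(f)$, and different balls give different contributions. The expected number of local minima is therefore at least $cr^{-d}\varepsilon^d\ge c(nL)^{d/2}$. This proves Theorem 1.

*Lower bound for the Betti numbers.* Let $d\ge3$ and $1\le j\le d-1$. On the event in (3), the component $A'$ of $A$ containing $x+r\mathbb S^j$ lies in $x+rT_j$. The inclusion $\mathbb S^j\subset T_j$ is a homotopy equivalence, so $\beta_j(A')\ge1$. Also, $2r\le\operatorname{diam}A'\le3r$.

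Summing over disjoint balls, the expected number of such components is at least
$$
c\,r^{1-d}\varepsilon^{d+1}/\sqrt L\asymp L^{d/2-1}\varepsilon^{3-d}.
$$
For $d\ge4$, take $r=C_0/(n\sqrt L)$. For $d=3$, sum over all $r=2^iC_0/(n\sqrt L)\le r_0$ with $i\ge0$. There are at least $\frac12\log_2n$ such scales, and they count different components because the intervals $[2r,3r]$ are disjoint.

In both cases, the expected number of components with nonzero $H_j$ is at least $cL^{d/2-1}g_d(n)$. This bounds both $\mathbb E\beta_j(A)$ and $\mathbb E\beta_0(A)$ from below. Equation (1) transfers all bounds to $Z$ and completes the proof of Theorem 2. ∎
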